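# Globally Approximating the Information Bottleneck: Bayes and Jeffrey Updates Give a Polynomial-time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) is a standard objective for representation learning, but it is nonconvex, its usual solvers only find stationary points, and its exact solution was recently shown to be NP-hard. We determine how well it can be approximated. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that takes a finite joint distribution and a trade-off $\beta$, and returns an encoder minimizing $I(X;T)+\beta I(X;Y\mid T)$ within a factor $1+\varepsilon$. The alphabets and $\beta$ are unrestricted. Consequently, at any prescribed rate, the optimal relevance $I(T;Y)$ can be attained up to $\varepsilon I(X;Y)$ in polynomial time. The proof rests on a contraction theorem: near a global optimum, a bounded number of Bayes and Jeffrey updates cancels the error amplification of the Blahut–Arimoto iteration. Finally, we show that the running time cannot also be polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

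## 1 Introduction

A useful representation $T$ of an input $X$ discards most of the input while keeping what predicts a label $Y$. The information bottleneck [Tishby et al., 1999] measures these two goals by $I(X;T)$ and $I(T;Y)$, and optimizes their trade-off over all randomized encoders. It is widely used in distributional clustering and deep learning [Slonim and Tishby, 1999; Alemi et al., 2017].

Computing this trade-off is difficult even when the distribution is given as a table. The iteration of Tishby et al. [1999] can stop at a suboptimal fixed point, and discretizing the space of decoders takes time exponential in the alphabet size. Bruno and Vaccaro [2026] proved that both the Lagrangian and the constrained problem are NP-hard. To our knowledge, no polynomial-time algorithm with even a constant approximation ratio was known for general distributions. We therefore ask:

> *How close to the global IB optimum can an efficient algorithm get?*

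**(Posterior updates get arbitrarily close.)** Over a fixed list of decoders, the IB is a convex program (Section 3.2), so the task is to generate a good list. A Blahut–Arimoto step makes progress equal to the current optimality gap, but it also multiplies the error in the decoders by $\beta$. We show that a bounded number of Bayes and Jeffrey updates removes this factor (Theorem 4.2). Enumerating the updates gives a deterministic approximation scheme for bounded $\beta$ (Theorem 4.3).

The number of updates grows with $\beta$, and large $\beta$ is needed to retain most of the label information. This raises a second question:

> *Can the entire information curve be approximated efficiently?*

**(Large trade-offs reduce to bounded ones.)** Replacing the label by two conditionally independent labels nearly halves $\beta$. We sparsify the label alphabet after each such doubling, which gives an approximation scheme whose exponent does not depend on $\beta$ (Theorem 5.1). It yields the whole curve up to $\varepsilon I(X;Y)$ (Corollary 5.2).

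**(A fully polynomial scheme is unlikely.)** Already at $\beta=4$, it is NP-hard to decide whether any encoder beats the constant one by an inverse-polynomial amount (Theorem 6.1).

## 2 Related Works

**Computing the information bottleneck.** Witsenhausen and Wyner [1975] described the trade-off by a convex envelope and solved several structured channels. Chechik et al. [2005] solved the Gaussian case. General solvers adapt the iteration of Blahut [1972] and Arimoto [1972] or optimize variational bounds, without a global guarantee. The closest result is the NP-hardness theorem of Bruno and Vaccaro [2026]. Exact hardness is theirs. We give a separate reduction to obtain an explicit gap.

**Clustering distributions.** If the rate constraint is replaced by a bound on the number of symbols, the problem becomes $k$-means under Kullback–Leibler divergence. That problem has an $O(\log n)$-approximation for $n$ equally weighted points [Chaudhuri and McGregor, 2008] and is APX-hard [Cicalese and Laber, 2018]. Our result shows that the rate-penalized problem is easier to approximate. Optimizing over a fixed list of decoders is classical rate–distortion theory [Blahut, 1972]. Lashkari and Golland [2007] use the data points as the list.

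**Conditioning arguments.** Our two updates resemble the hair and backbone steps in the densest-subgraph algorithm of Bhaskara et al. [2010]. The second is the rule of Jeffrey [1965], which we analyze using the conditional copy construction of Zhang and Yeung [1998]. Conditioning until a potential stabilizes appears in entropic regularity [Tao, 2006] and correlation rounding [Raghavendra and Tan, 2012]. Our nested sequence of prices is analogous to a Harder–Narasimhan filtration. Section 5 uses sensitivity sampling [Langberg and Schulman, 2010] and the weighted-sum construction of approximate Pareto curves [Diakonikolas and Yannakakis, 2008].

## 3 Problem Setup

**Notations.** The variables $X$ and $Y$ take $n$ and $d$ values. We write $P$ for the law of $X$, assumed to have full support, and $W_x$ for the law of $Y$ given $X=x$. For a distribution $\nu$ on inputs, $\nu W=\sum_x\nu(x)W_x$. Logarithms are natural. An instance consists of rational $P,W,\beta$ of total length $L$. Running times count real arithmetic operations, including $\exp$ and $\log$.

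### 3.1 The Information Bottleneck

A *representation* is a finite random variable $U$ that is independent of $Y$ given $X$. Its *rate* and *distortion* are
$$R(U)=I(X;U),\qquad D(U)=I(X;Y\mid U)=I(X;Y)-I(U;Y).$$
We study
$$\mathcal L(U)=R(U)+\beta D(U),\qquad \mathrm{OPT}=\min_U\mathcal L(U).$$
The minimum is attained, by compactness and Lemma D.1. The objective is the usual Lagrangian $I(X;U)-\beta I(U;Y)$ plus the constant $\beta I(X;Y)$. Without this shift, no multiplicative approximation is possible (Section 6).

If $\beta\le1$ or $I(X;Y)=0$, a constant representation is optimal, because $R(U)\ge I(U;Y)$. We exclude these cases. The same inequality and Pinsker's inequality then give
$$\mathrm{OPT}\ge I(X;Y)\ge 2^{-\mathrm{poly}(L)}.\tag{1}$$

### 3.2 A Fixed List of Decoders

A *decoder* is a distribution $c$ on labels. Let $k_c(x)=\exp(-\beta\,\mathrm{KL}(W_x\|c))$. For a finite list $\mathcal C$ containing $PW$ and a distribution $\pi$ on $\mathcal C$, put $Z_\pi=\sum_c\pi(c)k_c$. Call a function $z$ on inputs *feasible for $c$* if $\mathbb E[e^{z(X)}k_c(X)]\le1$. Standard duality (Lemma D.2) gives
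$$V(\mathcal C):=\min_\pi\mathbb E[-\log Z_\pi(X)]=\max\{\mathbb E z(X): z\text{ is feasible for all }c\in\mathcal C\}.\tag{2}$$
The encoder $Q_\pi(c\mid x)=\pi(c)k_c(x)/Z_\pi(x)$ has objective at most $\mathbb E[-\log Z_\pi(X)]$.

## 4 Approximating the Bottleneck by Posterior Updates

In this section we construct a list $\mathcal C$ with $V(\mathcal C)$ close to $\mathrm{OPT}$.

### 4.1 Updates and Their Contraction

We use three operations that produce distributions on inputs:
$$\begin{aligned}
\text{Bayes:}\quad&(\nu|y)(x)\propto\nu(x)W_x(y),\\
\text{Jeffrey:}\quad&\nu\star\mu=\textstyle\sum_y(\mu W)(y)\,(\nu|y),\\
\text{Tilt:}\quad&\mathrm{tilt}_z(c)(x)\propto P(x)e^{z(x)}k_c(x).
\end{aligned}$$
If a normalizer vanishes, the result is defined to be $P$. The tilt is the posterior update of the Blahut–Arimoto iteration.

Fix an integer $M$. Let $\mathcal G_0(\nu)$ contain the results of at most $M$ successive Bayes updates of $\nu$. For $j\ge1$, let $\mathcal G_j(\nu)$ contain the results of at most $M$ successive moves
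$$\mu\longmapsto\mu\star\mu',\qquad \mu'\in\mathcal G_{j-1}(\mu),$$
starting from $\nu$.

The analysis pairs a representation, which the algorithm does not know, with guesses of its posteriors, which the algorithm has listed.

**Definition 4.1 (States and refinements).** A *state* $\sigma=(U,(\nu_u))$ consists of a representation $U$ and a distribution $\nu_u$ on inputs for each value $u$. Its input error, label error and optimality gap are
$$a(\sigma)=\mathbb E\,\mathrm{KL}(P_{X|U}\|\nu_U),\qquad b(\sigma)=\mathbb E\,\mathrm{KL}(P_{Y|U}\|\nu_UW),\qquad g(\sigma)=\mathcal L(U)-\mathrm{OPT}.$$
A *refinement* of $\sigma$ is a state whose representation has the form $(U,S)$. It is a *$j$-refinement* if its guess at each $(u,s)$ lies in $\mathcal G_j(\nu_u)$.

Suppose that $\mathcal C$ contains every $\nu_uW$ and that $z$ solves (2). Replacing $\nu_u$ by $\mathrm{tilt}_z(\nu_uW)$ gives (Lemma A.3)
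$$a_{\rm new}\le\beta b+g-\big(V(\mathcal C)-\mathrm{OPT}\big).$$
If $\beta b\le a$ and $g=0$, a poor list would force the nonnegative quantity $a$ to decrease, which cannot happen often. Data processing gives only $b\le a$. The following theorem supplies the missing factor $\beta$.

**Theorem 4.2 (Contraction, proof in Appendix A.1).** *Let $\eta\in(0,1)$, $j\ge0$, $\theta_j=\eta(1+\eta)^j$ and $M\ge(j+1)\beta/\eta$. Every state $\sigma$ with $a(\sigma)\le\mathrm{OPT}$ has a $j$-refinement $\sigma'$ such that*
$$g(\sigma')\le g(\sigma)+\frac{a(\sigma)}{\theta_j},\qquad \beta\,b(\sigma')\le(1+\eta)a(\sigma)+\theta_j\,g(\sigma)+2\eta\,\mathrm{OPT}.$$

The parameter $\theta_j$ is a price on rate. We update the guesses as long as the reduction in $a$ pays for the rate it adds. When no update pays, either the label error is small or there is a better representation than the current one. The second possibility is limited by $g$. Neither alphabet size enters the argument.

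### 4.2 The Algorithm for Bounded Trade-offs

Given $\varepsilon\in(0,1/2]$, set
$$\eta=\frac{\varepsilon}{10},\quad r=\Big\lceil\frac1\eta\Big\rceil,\quad \ell=\Big\lceil\log_{1+\eta}\frac1\eta\Big\rceil,\quad j_t=(r+2-t)\ell,\quad M=\Big\lceil\frac{(j_1+1)\beta}{\eta}\Big\rceil.$$

**Algorithm 1.** Start with $\mathcal N_1=\{P\}$. For $t=1,\dots,r$:

1. List $\mathcal C_t=\{PW\}\cup\{\mu W:\ \mu\in\mathcal G_{j_t}(\nu),\ \nu\in\mathcal N_t\}$.
2. Find $\pi_t$ and a feasible $z_t$ that solve the two programs in (2) for $\mathcal C_t$, each within $\eta I(X;Y)$.
3. Set $\mathcal N_{t+1}=\{\mathrm{tilt}_{z_t}(c):c\in\mathcal C_t\}$.

Return the best of the encoders $Q_{\pi_t}$.

**Theorem 4.3 (Bounded trade-offs, proof in Appendix A.2).** *Algorithm 1 is deterministic and returns a representation $T$ with $\mathcal L(T)\le(1+\varepsilon)\mathrm{OPT}$. Its running time is $L^{K}$, where $K=(2\beta/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

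The levels $j_t$ decrease with $t$. Rate added in an early round was bought at a high price, so there is little of it, and it barely affects the term $\theta_jg$ in later rounds.

## 5 Arbitrary Trade-offs and the Information Curve

We now remove $\beta$ from the exponent. Observing $2^q$ conditionally independent labels increases distortion by a factor of at most $2^q$. Conversely, a good representation for the repeated label becomes a good one for a single label once some label samples are appended to it. The repeated label has a very large alphabet, but a sample of polynomial size preserves all distortions simultaneously (Lemma B.1).

**Theorem 5.1 (Approximation scheme, proof in Appendix B.1).** *For every $\varepsilon\in(0,1/2]$, there is a randomized algorithm with running time $L^{\exp(\widetilde O(\varepsilon^{-2}))}$ that, given any $P,W,\beta$, returns a representation $T$ with at most $n+2$ values. With probability at least $0.9$,*
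$$I(X;T)+\beta I(X;Y\mid T)\le(1+\varepsilon)\,\mathrm{OPT}.$$

Since the objective can be evaluated, repetition makes the failure probability exponentially small. The theorem also applies to the constrained problem, whose value is the *information curve* $\mathrm{IB}(R_0)=\max\{I(U;Y):R(U)\le R_0\}$.

**Corollary 5.2 (Constrained IB, proof in Appendix B.2).** *For each fixed $\varepsilon>0$, the following can be found in randomized polynomial time.*

*(i) Given $R_0,D_0>0$ such that some representation has rate at most $R_0$ and distortion at most $D_0$: a representation with rate at most $(1+\varepsilon)R_0$ and distortion at most $(1+\varepsilon)D_0$.*

*(ii) Given $R_0>0$: a representation $T$ with $I(X;T)\le R_0$ and $I(T;Y)\ge\mathrm{IB}(R_0)-\varepsilon I(X;Y)$.*

When $T$ is a function of $X$, its rate is $H(T)$, and $\mathcal L$ becomes the deterministic IB objective of Strouse and Schwab [2017], with the same shift. Rounding gives an asymptotic approximation scheme for that problem.

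**Corollary 5.3 (Deterministic IB, proof in Appendix B.2).** *A representation satisfying the guarantee of Theorem 5.1 can be rounded in polynomial time to a random function $f$ with*
$$\mathbb E_f\,\mathcal L(f(X))\le(1+3\varepsilon)\mathrm{OPT}+O(\log(1/\varepsilon)).$$

## 6 Hardness of Inverse-polynomial Accuracy

The constant representation has objective $\beta I(X;Y)$. Deciding whether it can be improved is already hard.

**Theorem 6.1 (No fully polynomial scheme, proof in Appendix C).** *For $\beta=4$, it is NP-hard to distinguish $\mathrm{OPT}=4I(X;Y)$ from $\mathrm{OPT}\le4I(X;Y)-\Omega(n^{-3})$.*

Since $\mathrm{OPT}\le\log n$, a $(1+\varepsilon)$-approximation using $\mathrm{poly}(L,1/\varepsilon)$ bit operations would imply $\mathrm P=\mathrm{NP}$, or $\mathrm{NP}\subseteq\mathrm{BPP}$ if it is randomized. It is also NP-hard to decide whether the unshifted value $\max_U[\beta I(U;Y)-I(X;U)]$ is positive. Hence that value cannot be efficiently approximated within any factor, under the same assumptions.

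## 7 Discussions, Limitations, and Future Directions

The information bottleneck on explicitly given distributions has a polynomial-time approximation scheme and, under standard assumptions, no fully polynomial one.

Our algorithm is not practical, since its exponent is exponential in $\widetilde O(\varepsilon^{-2})$. We do not know whether time $f(\varepsilon)\,\mathrm{poly}(L)$ is possible. Randomness enters Theorem 5.1 only through label sparsification, and it may be removable.

Corollary 5.2(ii) has error $\varepsilon I(X;Y)$, so it says little at rates where the optimal relevance is below this amount. Relative approximation in that regime remains open, as does a relative distortion guarantee with no slack in the rate.

## References

- A. Alemi, I. Fischer, J. Dillon, K. Murphy. Deep variational information bottleneck. ICLR, 2017.
- S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Trans. Inf. Theory, 1972.
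- A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities. STOC, 2010.
- R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory, 1972.
- R. Bruno, U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.
- K. Chaudhuri, A. McGregor. Finding metric structure in information theoretic clustering. COLT, 2008.
- G. Chechik, A. Globerson, N. Tishby, Y. Weiss. Information bottleneck for Gaussian variables. JMLR, 2005.
- F. Cicalese, E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.
- I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. SODA, 2008.
- R. Jeffrey. *The Logic of Decision*. McGraw-Hill, 1965.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- D. Lashkari, P. Golland. Convex clustering with exemplar-based models. NIPS, 2007.
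- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- N. Slonim, N. Tishby. Agglomerative information bottleneck. NIPS, 1999.
- D. Strouse, D. Schwab. The deterministic information bottleneck. Neural Computation, 2017.
- T. Tao. Szemerédi's regularity lemma revisited. Contrib. Discrete Math., 2006.
- N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.
- H. Witsenhausen, A. Wyner. A conditional entropy bound for a pair of discrete random variables. IEEE Trans. Inf. Theory, 1975.
- Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. IEEE Trans. Inf. Theory, 1998.

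## Appendix A. Proofs for Section 4

We write $a,b,g,R,D$ for the quantities of a state $\sigma$, and decorate them in the same way as the state. Every state satisfies $0\le b\le a$ and $g\ge0$. Refinement cannot decrease $R$ or increase $D$.

### A.1 Proof of Theorem 4.2

**Lemma A.1 (One update).** *Let $\sigma=(U,(\nu_u))$ have $a<\infty$.*

*(i) There is a refinement $\sigma'$ with guesses $\nu_u|y$ such that $a'=a-b$ and $R'=R+D$.*

*(ii) For any refinement $\sigma^+=((U,S),(\nu^+_{u,s}))$, there is a refinement $\sigma'$ of $\sigma$ with guesses $\nu_u\star\nu^+_{u,s}$ such that*
$$a'\le a-b+b^+,\qquad R'\le R+D-D^+.$$

*Proof.* Draw a fresh label $\widetilde Y\sim W_X$, independently of everything else given $X$. The divergence between the joint laws $P_{X|u}(x)W_x(y)$ and $\nu_u(x)W_x(y)$ is $\mathrm{KL}(P_{X|u}\|\nu_u)$. Expanding it with the label first and averaging over $u$ gives
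$$a=b+\mathbb E\,\mathrm{KL}\big(P_{X|U,\widetilde Y}\,\big\|\,\nu_U|\widetilde Y\big).\tag{3}$$
The representation $(U,\widetilde Y)$ has rate $R+D$, which proves (i).

For (ii), draw $\widetilde S\sim P_{S|U,Y}(\cdot\mid U,\widetilde Y)$ using fresh randomness, and take the representation $(U,\widetilde S)$. Then $(U,\widetilde Y,\widetilde S)$ has the same law as $(U,Y,S)$, and $\widetilde S$ is independent of $X$ given $(U,\widetilde Y)$. Therefore
$$R'-R=I(X;\widetilde S\mid U)\le I(\widetilde Y;\widetilde S\mid U)=I(Y;S\mid U)=D-D^+.$$
Given $(U,\widetilde S)=(u,s)$, the law of $(\widetilde Y,X)$ is $P_{Y|u,s}(y)\,P_{X|u,y}(x)$. Compare it with
$$(\nu^+_{u,s}W)(y)\,(\nu_u|y)(x),$$
whose input marginal is $\nu_u\star\nu^+_{u,s}$. By the chain rule and (3), the average divergence between these two laws is $b^++(a-b)$. Marginalizing out the label cannot increase it. ∎

Define $\Phi_j=a+\theta_jR$, $\delta=\mathrm{OPT}/M$ and $e_j=\eta\,\mathrm{OPT}+(j+1)\beta\delta$.

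**Lemma A.2 (Stabilization).** *For every $j\ge0$, each state $\sigma$ with $a\le\mathrm{OPT}$ has a $j$-refinement $\sigma'$ with*
$$\Phi_j(\sigma')\le\Phi_j(\sigma),\qquad \beta b'\le(1+\eta)a'+\theta_jg'+e_j.$$

*Proof.* We refine the state repeatedly, each time decreasing $\Phi_j$ by more than $\delta$. Since $R$ never decreases, $a$ never increases, and the total decrease of $\Phi_j$ is at most the initial value of $a$. This is at most $M\delta$, so there are fewer than $M$ steps. Below, undecorated quantities refer to the current state.

For $j=0$, apply Lemma A.1(i) while $b-\theta_0D>\delta$. The result is a $0$-refinement. Since $\beta D\le g+\mathrm{OPT}$ and $\theta_0=\eta$, it satisfies
$$\beta b\le\theta_0\beta D+\beta\delta\le\theta_0g+e_0.$$

For $j\ge1$, let $\sigma^+$ be the $(j-1)$-refinement of the current state given by induction. If
$$b-b^+-\theta_j(D-D^+)>\delta,$$
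apply Lemma A.1(ii), which decreases $\Phi_j$ by more than $\delta$, and repeat with a new $\sigma^+$. Each step changes each guess by one of the moves defining $\mathcal G_j$, so the final state is a $j$-refinement. At termination, the stopping rule and the induction hypothesis give
$$\begin{aligned}
\beta b&\le\beta b^++\theta_j\beta(D-D^+)+\beta\delta,\\
\beta b^+&\le(1+\eta)a^++\theta_{j-1}g^++e_{j-1},\\
a^+&\le a+\theta_{j-1}(R-R^+).
\end{aligned}$$
We combine these using $(1+\eta)\theta_{j-1}=\theta_j$ and $(R-R^+)+\beta(D-D^+)=g-g^+$. The result is
$$\beta b\le(1+\eta)a+\theta_jg-(\theta_j-\theta_{j-1})g^++e_j.$$
Since $g^+\ge0$, the claim follows. ∎

*Proof of Theorem 4.2.* Take $\sigma'$ from Lemma A.2. The inequality for $\Phi_j$ says that $a'+\theta_j(R'-R)\le a$. Also $g'\le g+(R'-R)$, because $D'\le D$. These two facts give $g'\le g+a/\theta_j$ and
$$(1+\eta)a'+\theta_jg'\le(1+\eta)a+\theta_jg.$$
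Finally, $e_j\le2\eta\,\mathrm{OPT}$ by the choice of $M$. ∎

### A.2 Proof of Theorem 4.3

**Lemma A.3 (Tilting).** *Let $\sigma$ have $b<\infty$, and let $z$ be feasible for every $c_u=\nu_uW$. Replacing each $\nu_u$ by $\mathrm{tilt}_z(c_u)$ gives a state with*
$$a'\le\mathcal L(U)+\beta b-\mathbb Ez(X).$$

*Proof.* We have $\mathbb E\,\mathrm{KL}(W_X\|c_U)=D+b<\infty$, so the normalizers of the tilts are positive. By feasibility they are at most one. Hence
$$a'\le\mathbb E\log\frac{P_{X|U}(X)}{P(X)e^{z(X)}k_{c_U}(X)}=R-\mathbb Ez(X)+\beta(D+b).\qquad∎$$

*Proof of Theorem 4.3.* By (1), the error in Step 2 is at most $\eta\,\mathrm{OPT}$. It therefore suffices to show that $V(\mathcal C_t)\le(1+9\eta)\mathrm{OPT}$ for some $t$. Suppose not.

Put $\Theta_t=\theta_{j_t}$. The parameters ensure that $\Theta_t\ge1/\eta$ for $t\le r$ and $\Theta_t\le\eta\Theta_{t-1}$ for $2\le t\le r$. We construct states $\sigma_t$ with guesses in $\mathcal N_t$ such that
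$$a_t\le\mathrm{OPT},\qquad g_t\le\mathrm{OPT}\sum_{s<t}\Theta_s^{-1}.\tag{4}$$
For $\sigma_1$, take an optimal representation and let every guess be $P$. Then $g_1=0$, and $a_1$ equals the rate, which is at most $\mathrm{OPT}$.

Given $\sigma_t$, apply Theorem 4.2 at level $j_t$ to obtain $\sigma'$. By (4), $\Theta_tg_t\le2\eta\,\mathrm{OPT}$. Hence
$$\beta b'\le a_t+5\eta\,\mathrm{OPT},\qquad g'\le\mathrm{OPT}\sum_{s\le t}\Theta_s^{-1}\le2\eta\,\mathrm{OPT}.$$
For every guess $\mu$ of $\sigma'$, the decoder $\mu W$ belongs to $\mathcal C_t$. Let $\sigma_{t+1}$ be the result of applying Lemma A.3 to $\sigma'$ with $z_t$. Its guesses lie in $\mathcal N_{t+1}$, its gap is $g'$, and
$$a_{t+1}\le\mathrm{OPT}+g'+\beta b'-V(\mathcal C_t)+\eta\,\mathrm{OPT}<a_t-\eta\,\mathrm{OPT}.$$
Thus (4) persists. After $r$ rounds we have $a_{r+1}<(1-r\eta)\mathrm{OPT}\le0$, a contradiction.

For the running time, let $N_j$ count the sequences of choices that define $\mathcal G_j(\nu)$, and put $N_{-1}=d$. Then $N_j\le(N_{j-1}+1)^M$, so $N_j+1\le(d+1)^{(M+1)^{j+1}}$. Every list therefore has at most $(d+1)^{r(M+1)^{j_1+1}}$ members. Since $j_1=O(\varepsilon^{-2}\log(1/\varepsilon))$, the bound follows from Lemma D.2 and (1). ∎

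## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Write $I(\nu,W)$ for the mutual information across the channel $W$ under the input law $\nu$. Since $D(U)=\mathbb E\,I(P_{X|U},W)$, the following lemma controls the distortion of every representation.

**Lemma B.1 (Label sparsification).** *Given a channel $W$ with $n$ inputs and $\gamma,\xi\in(0,1/2]$, one can sample a channel $\widetilde W$ with $\mathrm{poly}(n,1/\gamma,\log(1/\xi))$ outputs, in time polynomial in this number and the size of $W$. With probability at least $1-\gamma$, every $\nu$ satisfies*
$$I(\nu,\widetilde W)\le(1+\gamma)I(\nu,W)+\xi,\qquad I(\nu,W)\le(1+\gamma)I(\nu,\widetilde W)+\xi.$$

*Proof.* After rescaling $\gamma$ and $\xi$, it suffices to obtain errors $O(\gamma)$ and $O(\xi)$. Let $\phi(s,t)=s\log(s/t)-s+t$. For nonnegative vectors $\nu,w$, define
$$J(\nu,w)=\min_{t\ge0}\sum_x\nu(x)\phi(w_x,t).$$
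This function is homogeneous of degree one in each argument and nondecreasing in $\nu$. For a probability vector $\nu$, the minimizer is $t=\sum_x\nu(x)w_x$. Thus $I(\nu,W)=\sum_yJ(\nu,w^y)$, where $w^y_x=W_x(y)$.

*Sensitivities.* First consider probability vectors with all entries at least $\tau$, for a small $\tau$ chosen below. Put $\Gamma=9+4\log(1/\tau)$ and
$$h_{xx'}(y)=\big(\sqrt{W_x(y)}-\sqrt{W_{x'}(y)}\big)^2,\qquad H_{xx'}=\sum_yh_{xx'}(y),\qquad q_y(\nu)=\sum_{x,x'}\nu(x)\nu(x')h_{xx'}(y).$$
Lemma D.3 gives
$$\tfrac12q_y(\nu)\le J(\nu,w^y)\le\Gamma q_y(\nu).\tag{5}$$
For the lower bound, $\frac12q_y(\nu)$ is the variance of $\sqrt{w^y_x}$ under $\nu$. For the upper bound, the minimizer satisfies $t\ge\tau w^y_x$, and $t\mapsto(\sqrt s-\sqrt t)^2$ is convex.

Let $\omega$ be the average of the rows $W_x$ and the distributions $h_{xx'}/H_{xx'}$ with $H_{xx'}>0$. There are at most $n^2$ terms in this average, so
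$$W_x(y)\le n^2\omega_y,\qquad |W_x(y)-W_{x'}(y)|\le2n^2\omega_y\sqrt{H_{xx'}},\qquad J(\nu,w^y)\le2\Gamma n^2\omega_yI(\nu,W).$$

*Sampling.* Divide $[\tau,1]^n$ into cells by a geometric grid of ratio $1+\gamma$. Pick one probability vector from every cell that contains one. This net has size $O(\Gamma/\gamma)^n$.

Draw $N$ labels independently from $\omega$, and form a matrix $B$ with columns $w^y/(N\omega_y)$. Let $s_x$ be its row sums. By Hoeffding's inequality and a union bound, for $N=\mathrm{poly}(n,\Gamma,1/\gamma)$, with probability at least $1-\gamma$,
$$|s_x-1|\le\gamma,\qquad |s_x-s_{x'}|\le\gamma\sqrt{H_{xx'}},\qquad \sum_{w\text{ column of }B}J(\nu,w)=(1\pm\gamma)I(\nu,W)$$
for all $x,x'$ and all $\nu$ in the net. Monotonicity and homogeneity extend the last estimate to all probability vectors $\nu\ge\tau$, with error $O(\gamma)$.

*Normalization.* Append the column $w_x=1+2\gamma-s_x$, whose entries are at least $\gamma$. By Lemma D.3 and (5),
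$$J(\nu,w)\le\frac{\mathrm{Var}_\nu(s)}{\gamma}\le\frac\gamma2\sum_yq_y(\nu)\le\gamma I(\nu,W).$$
Dividing the matrix by $1+2\gamma$ gives a channel $\widetilde W$ with $I(\nu,\widetilde W)=(1\pm O(\gamma))I(\nu,W)$ for all $\nu\ge\tau$.

Finally, mix an arbitrary $\nu$ with the uniform distribution, giving the latter weight $n\tau$. Conditioning on the mixture component shows that this changes the mutual information across any channel by at most $H_2(n\tau)+n\tau\log n$, where $H_2$ is the binary entropy. For $\tau=(\xi/n)^2$, this is $O(\xi)$. ∎

*Proof of Theorem 5.1.* Let $\eta\le1/10$ be a sufficiently small constant multiple of $\varepsilon$. If $\beta<2/\eta$, apply Theorem 4.3 and Lemma D.1. Otherwise, choose $q\ge1$ with $\beta'=\beta/2^q\in[1/\eta,2/\eta)$, and set
$$\gamma=\eta/q,\qquad \xi=\eta\min\{1,I(X;Y)\}/\beta.$$

Let $W^{(0)}=W$. Obtain $W^{(i+1)}$ by applying Lemma B.1 to the channel that outputs two independent samples of $W^{(i)}$. By (1), all alphabets have size $\mathrm{poly}(L,1/\eta)$. All $q$ applications succeed with probability at least $1-\eta$, and we assume that they do. Let $D_i$ denote distortion for $W^{(i)}$.

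If $Y_i,Y_i'$ are two fresh outputs of $W^{(i)}$, then every representation $U$ satisfies
$$I(X;Y_i,Y_i'\mid U)=D_i(U)+D_i(U,Y_i),\qquad D_i(U,Y_i)\le D_i(U).\tag{6}$$

*The new optimum is small.* Lemma B.1 and (6) give $D_{i+1}(U)+\xi\le2(1+\gamma)(D_i(U)+\xi)$. So the objective $\mathcal L'=R+\beta'D_q$ has minimum at most
$$e^\eta(\mathrm{OPT}+\beta\xi)\le e^\eta(1+\eta)\mathrm{OPT}.$$
Applying the other inequality of Lemma B.1 to a constant $U$ shows that $I(P,W^{(q)})\ge e^{-\eta}I(X;Y)-q\xi\ge I(X;Y)/2$. Thus (1) also holds for the new instance. Algorithm 1, with accuracy $\eta$, finds $U_q$ with $\mathcal L'(U_q)\le(1+O(\eta))\mathrm{OPT}$ in the stated time.

*Returning to one label.* For $i=q-1,\dots,0$, form $(U_{i+1},Y_i)$. Use Lemma D.1 to reduce it to a representation $U_i$ with at most $n+2$ values and the same $R$ and $D_i$. Write $E_i=D_i(U_i)$. By (6) and Lemma B.1,
$$2E_i\le(1+\gamma)E_{i+1}+\xi,\qquad R(U_i)-R(U_{i+1})=D_i(U_{i+1})\le(1+\gamma)E_{i+1}+\xi.$$
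The first inequality gives $E_i\le e^\eta(2^{i-q}E_q+\xi)$. Summing the second then gives $R(U_0)\le R(U_q)+4E_q+3q\xi$. Since $q\le\beta$ and $\beta'\ge1/\eta$,
$$\mathcal L(U_0)\le R(U_q)+(e^\eta\beta'+4)E_q+5\beta\xi\le(e^\eta+4\eta)\mathcal L'(U_q)+5\eta\,\mathrm{OPT}.$$
This is $(1+O(\eta))\mathrm{OPT}$, and we return $T=U_0$. ∎

### B.2 Proofs of Corollaries 5.2 and 5.3

*Proof of Corollary 5.2.* (i) Let $1/\eta$ be an integer with $(1+\eta)^2\le1+\varepsilon$. For $i=1,\dots,1/\eta$, use Theorem 5.1 to find a $(1+\eta)$-approximate minimizer $T_i$ of
$$i\eta\,\frac{R(U)}{R_0}+(1-i\eta+\eta)\,\frac{D(U)}{D_0}.$$
By assumption, each minimum is at most $1+\eta$. For every $w\in[0,1]$, some $i$ has $w\le i\eta$ and $1-w\le1-i\eta+\eta$. For that $i$,
$$w\,\frac{R(T_i)}{R_0}+(1-w)\frac{D(T_i)}{D_0}\le1+\varepsilon.$$
By the minimax theorem, some convex combination of the points $(R(T_i)/R_0,\,D(T_i)/D_0)$ has both coordinates at most $1+\varepsilon$. A linear program finds it. To realize it, draw $i$ independently of $X$ with these weights and output $(i,T_i)$.

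(ii) Write $I=I(X;Y)$, and let $1/\eta$ be an integer with $2\eta\le\varepsilon$. Run (i) with accuracy $\eta$ for each $D_0\in\{\eta I,2\eta I,\dots,I\}$. One of these values is achievable and is at most $I-\mathrm{IB}(R_0)+\eta I$. Erase the resulting representation independently with probability $\eta/(1+\eta)$. Its rate becomes at most $R_0$, and its relevance is at least
$$\frac{I}{1+\eta}-D_0\ge\mathrm{IB}(R_0)-2\eta I.$$
Among all runs, return the most relevant representation whose rate is at most $R_0$. ∎

*Proof of Corollary 5.3.* Let $Q$ be the encoder of $T$. Draw independent standard exponential variables $Z=(Z_t)$, and put $f(x)=\arg\min_tZ_t/Q(t\mid x)$. The strong functional representation lemma [Li and El Gamal, 2018] states that $f(x)\sim Q(\cdot\mid x)$ for every $x$, and that
$$H(f(X)\mid Z)\le R(T)+\log(1+R(T))+O(1).$$
Since $Z$ is independent of $(X,Y)$, we also have $I(f(X);Y\mid Z)=I(f(X),Z;Y)\ge I(T;Y)$. Hence
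$$\mathbb E_f\mathcal L(f(X))\le\mathcal L(T)+\log(1+R(T))+O(1).$$
The claim follows from $\log(1+R)\le\varepsilon R+\log(1/\varepsilon)$. ∎

## Appendix C. Proof for Section 6

*Proof of Theorem 6.1.* We reduce from deciding whether a graph on $\{1,\dots,N\}$ with edge set $E$ has a clique of size $k+1$. Let the labels be $\{0,\dots,N\}$, so that $d=N+1$. For $f\in\mathbb R^d$, define the quartic form
$$p(f)=\Big(1-\frac1k\Big)\Big(\sum_{v=1}^N(f_v-f_0)^2\Big)^2-2\sum_{uv\in E}(f_u-f_0)^2(f_v-f_0)^2.$$
The theorem of Motzkin and Straus [1965] states that $2\sum_{uv\in E}s_us_v\le(1-1/k)(\sum_vs_v)^2$ for all $s\ge0$ if there is no $(k+1)$-clique. In that case $p\ge0$. If $K$ is a $(k+1)$-clique, then $p(\mathbf 1+\mathbf 1_K)=-(k+1)/k\le-1$.

Let $A$ be the symmetric tensor with $p(f)=\sum_xA_x\prod_{i=1}^4f_{x_i}$, where $x$ ranges over quadruples of labels. The absolute coefficients of $p$ sum to at most $32N^2$, so $|A_x|\le32N^2$. Since $p$ is unchanged when a constant is added to $f$, the tensor $A$ sums to zero along each index.

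Let the inputs be these $n=d^4$ quadruples, and set
$$\tau=\frac1{64d^6},\qquad P(x)=d^{-4}-\tau A_x,\qquad W_x=\frac14\sum_{i=1}^4\delta_{x_i}.$$
Then $P$ is a positive probability vector and $c_0=PW$ is uniform. For every $f$ with mean one under $c_0$,
$$\sum_xP(x)\prod_{i=1}^4f_{x_i}=1-\tau p(f).\tag{7}$$

*No clique.* Put $z(x)=4\,\mathrm{KL}(W_x\|c_0)$. For a decoder $c$ and $f=c/c_0$, we have $e^{z(x)}k_c(x)=\prod_if_{x_i}$. By (7), $z$ is feasible for every decoder. Apply Lemma A.3 to any $U$ with the exact guesses $\nu_u=P_{X|u}$. Since $b=0$ and $a'\ge0$, we obtain $\mathcal L(U)\ge\mathbb Ez(X)=4I(X;Y)$. A constant representation attains this value.

*A clique $K$.* Rescale $\mathbf 1+\mathbf 1_K$ to a vector $f$ of mean one. Then $f\le2$ and $p(f)\le-1/16$, so the value $S$ of (7) is at least $1+\tau/16$. The distribution $\nu(x)=P(x)\prod_if_{x_i}/S$ satisfies $\nu\le16P$. Because $fc_0$ is a probability vector,
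$$\mathrm{KL}(\nu\|P)=4\,\mathbb E_{\nu W}\log f-\log S\le4\,\mathrm{KL}(\nu W\|c_0)-\frac\tau{32}.$$
Let $t=\tau/1920$. Take the binary representation $T$ whose posterior is $\nu$ with probability $t$, and $\nu'=(P-t\nu)/(1-t)$ otherwise. Then
$$(1-t)\mathrm{KL}(\nu'\|P)\le(1-t)\chi^2(\nu'\|P)=\frac{t^2}{1-t}\chi^2(\nu\|P)\le30t^2.$$
Since $I(T;Y)\ge t\,\mathrm{KL}(\nu W\|c_0)$,
$$\mathcal L(T)-4I(X;Y)=I(X;T)-4I(T;Y)\le-\frac{t\tau}{32}+30t^2=-\frac{t\tau}{64}=-\Omega(n^{-3}).\qquad∎$$

## Appendix D. Technical Lemmas

**Lemma D.1 (Support reduction).** *Any representation can be replaced, in polynomial time, by one with at most $n+2$ values and the same rate and distortion.*

*Proof.* A representation is specified by nonnegative weights on posteriors whose weighted sum is $P$. With the posteriors fixed, this condition and the values of $R$ and $D$ form $n+2$ linear equations in the weights. Take a basic feasible solution. ∎

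**Lemma D.2 (Fixed decoders).** *Equality (2) holds, and $Q_\pi$ has objective at most $\mathbb E[-\log Z_\pi(X)]$. Both programs can be solved within $\xi\in(0,1)$ in time $\mathrm{poly}(L,|\mathcal C|,\log(1/\xi))$.*

*Proof.* For feasible $z$ and any $\pi$, Jensen's inequality gives $\mathbb E[z+\log Z_\pi]\le\log\mathbb E[e^zZ_\pi]\le0$. At a minimizing $\pi$, differentiating toward the point mass at $c$ gives $\mathbb E[k_c/Z_\pi]\le1$. So $z=-\log Z_\pi$ is feasible, which proves (2).

If $T\sim Q_\pi(\cdot\mid X)$, then $R(T)\le\mathbb E\log(Q_\pi(T\mid X)/\pi(T))$ and $D(T)\le\mathbb E\,\mathrm{KL}(W_X\|T)$. Adding the first bound to $\beta$ times the second gives $\mathcal L(T)\le\mathbb E[-\log Z_\pi]$.

In the primal, requiring $\pi(PW)\ge\xi/4$ costs at most $\xi/2$ and confines the objective to $[0,\log(4/\xi)+\beta I(X;Y)]$. In the dual, the optimizer above lies in the box $0\le z(x)\le(1+\beta)\log(1/P(x))$, by feasibility for $PW$. On this box, maximize the concave function $\mathbb Ez-\max_c\log\mathbb E[e^zk_c]$, which is $2$-Lipschitz in the supremum norm. Then shift $z$ by a constant to make it feasible. Both problems optimize a convex or concave function of bounded range over an explicit polytope, so the ellipsoid method gives the stated time. ∎

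**Lemma D.3 (Scalar bounds).** *For $s\ge0$ and $t>0$,*
$$(\sqrt s-\sqrt t)^2\le\phi(s,t)\le(s-t)^2/t.$$
*If $s\le t/\tau$ with $\tau\le1$, then $\phi(s,t)\le(9+4\log(1/\tau))(\sqrt s-\sqrt t)^2$.*

*Proof.* The case $s=0$ is immediate. Otherwise, the first two bounds follow from $\log u\le u-1$ at $u=\sqrt{t/s}$ and $u=s/t$. If $s\le4t$, then $(s-t)^2/t\le9(\sqrt s-\sqrt t)^2$. If $s>4t$, then $\phi(s,t)\le s\log(1/\tau)$ and $s\le4(\sqrt s-\sqrt t)^2$. ∎
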